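\documentclass{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Sharp Threshold for the Stability of Parallel Transport Convolution under Random Metric Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Parallel transport convolution is known to be continuous in the Riemannian metric for the $C^2$-topology, but noise is rarely small in that topology. We determine how rough a random perturbation may be. For a class of random metrics of H\"older exponent $H>3/4$ on a closed manifold, including fractional Gaussian ones, we prove that Levi-Civita parallel transport exists almost surely along all minimizing geodesics at once, although the Christoffel symbols are only distributions. The transport is Lipschitz stable in the noise amplitude, and the convolution is $\frac12$-H\"older stable in the Hilbert--Schmidt norm. The exponent is sharp: every closed manifold of dimension at least three carries a Gaussian noise with $H=3/4$ for which both existence and stability fail. Along a curve fixed in advance, $H>1/2$ would suffice. The gap comes from a selection effect: a minimizing geodesic seeks out the noise that shortens it, and the same noise can rotate the transported frame in a consistent direction.
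\end{abstract}

\maketitle

\section{Introduction}

Geometric deep learning builds convolutional networks on curved domains \cite{BBL}, and the geometry of such a domain is usually measured with error. This paper asks how much random error a directional convolution can tolerate. The parallel transport convolution of Schonsheck, Dong, and Lai \cite{SDL} carries a filter from a base point to every other point along minimizing geodesics. Huang and Stump \cite{HS} proved that its output is continuous in $L^2$ when the metric varies in $C^2$. They asked for rates, for several layers, and for weaker regularity. For noise, the last question is decisive. An error of amplitude $\sigma$ and correlation length $\ell$ is small in $C^2$ only if $\sigma\ll\ell^2$, and it changes the Christoffel symbols only slightly if $\sigma\ll\ell$. We show that the threshold for stability is $\sigma\approx\ell^{3/4}$.

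In differential geometry, the same question asks whether a rough random metric has a Levi-Civita transport. The integral of the Christoffel symbols along a fixed curve is small by stochastic cancellation. A minimizing geodesic, however, is chosen after the noise has been seen, so it can defeat the cancellation. The problem is to measure this bias.

Stability theorems for convolutional representations go back to Mallat \cite{Mal}, with spectral versions on graphs \cite{GBR} and manifolds \cite{PGWH,WRR}. These do not involve transport along geodesics. On the geometric side, Lytchak and Yaman \cite{LY} showed that minimizing geodesics of a $C^H$ metric are $C^{1,H/(2-H)}$, and in general no better. LaGatta and Wehr \cite{LW} studied geodesics of random metrics smooth enough to have a classical connection. Dello Schiavo, Kopfer, and Sturm \cite{DKS} studied volume, distance, and diffusion for rough Gaussian conformal factors. Holonomies of distributional random connections are constructed in Yang--Mills theory \cite{Che,CKM}, along curves that do not depend on the field. Finally, Kerstein and Ashurst \cite{KA} predicted that a weak random medium of amplitude $\sigma$ shortens travel times by order $\sigma^{4/3}$; see also \cite{MK}, and \cite{DEHP} for rigorous estimates on related minimizers. Their balance between elastic cost and random gain underlies our exponent. We know of no earlier result on parallel transport along the geodesics of a rough random metric.

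Let $(M,g)$ be a closed connected smooth Riemannian manifold of dimension $n\ge2$. Put $\ell_j=4^{-j}$, and write $\partial^m$ for the array of coordinate derivatives of order $m$.

\begin{definition}\label{def:noise}
A \emph{noise of exponent} $H\in(0,1)$ is a sequence $(h_j)_{j\ge1}$ of independent random smooth symmetric $2$-tensors with the following property. Each compact subset of a chart has a constant $A$ such that
\begin{equation}\label{eq:noise}
\mathbb E\exp\int f\,d\mu\le\exp\Big(A\iint\big(1+|x-y|/\ell_j\big)^{-2}\,d|\mu|(x)\,d|\mu|(y)\Big)
\end{equation}
for all $j$, all components $f$ of $\ell_j^{m-H}\partial^mh_j$ with $0\le m\le5$, and all finite signed measures $\mu$ on that subset. For an amplitude $\eps>0$ we set
\[
g_N=g+\eps\sum_{j=1}^Nh_j,\qquad 0\le N\le\infty .
\]
\end{definition}

By Hoeffding's lemma, $h_j$ may be $\ell_j^H$ times a sum of boundedly overlapping bumps of width $\ell_j$ with independent, centered, uniformly bounded coefficients. Centered Gaussian fields qualify when each $f$ has covariance $O((1+|x-y|/\ell_j)^{-2})$. This includes the fractional Gaussian tensor field with covariance $(1+\nabla^*\nabla)^{-H-n/2}$: write this operator as an integral of the heat semigroup and cut the integral at the times $\ell_j^2$. The limit $g_\infty$ lies in $C^\beta$ for $\beta<H$, and in general it is not differentiable.

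For a metric $G$ and a curve $\gamma$, let $P^G_\gamma(t)$ be parallel transport from $\gamma(0)$ to $\gamma(t)$. Choose constant-speed $G$-minimizing geodesics $\gamma_{xy}:[0,1]\to M$ from $x$ to $y$ in any measurable way, and put $\log^G_xy=\dot\gamma_{xy}(0)$ and $P^G_{x,y}=P^G_{\gamma_{xy}}(1)$. Given a base point $x_0$ and a filter $K:T_{x_0}M\to\R$, the parallel transport convolution is
\[
\cT_Gf(x)=\int_Mf(y)\,K\big((P^G_{x_0,x})^{-1}\log_x^Gy\big)\,d\vol_G(y).
\]
In \cite{SDL,HS} the filter is a function on $M$ composed with $\exp^G_{x_0}$. We hold it fixed on the tangent space, since a rough metric need not have an exponential map. Write $\|K\|_{\rm Lip}$ for the sum of its supremum norm and its Lipschitz constant.

\begin{theorem}\label{thm:main}
Let $(h_j)$ be a noise of exponent $H>3/4$.
\begin{enumerate}
\item Fix $\eps>0$ and $\beta<H$. Almost surely on the event that $g_\infty$ is positive definite, every minimizing geodesic $\gamma$ of $g_\infty$ is of class $C^{1,\beta}$, and the transports $P^{g_N}_\gamma$ converge in $C^\beta$ as $N\to\infty$. The limit $P^{g_\infty}_\gamma$ consists of $g_\infty$-isometries, and
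\[
\dot\gamma(t)=P_\gamma^{g_\infty}(t)\dot\gamma(0).
\]
\item There are $C,\delta_0>0$, depending only on $(M,g)$, $H$, and the constants $A$, such that for all $\eps>0$ and $0<\delta\le\delta_0$ the following holds with probability at least $1-Ce^{-\delta^2/(C\eps^2)}$. For every $N\le\infty$ the tensor $g_N$ is a metric, every $g_N$-minimizing geodesic $\gamma$ satisfies
\begin{equation}\label{eq:transport}
\sup_t|P^{g_N}_\gamma(t)-P^g_\gamma(t)|\le C\delta,
\end{equation}
and for every base point and filter, in the Hilbert--Schmidt norm on $L^2(M,g)$,
\begin{equation}\label{eq:HS}
\|\cT_{g_N}-\cT_g\|_{\rm HS}\le C\|K\|_{\rm Lip}\sqrt\delta .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $n\ge3$ and $x_0\in M$. There are a Gaussian noise of exponent $3/4$, a nonempty open set $U\subset M$, a smooth input $f$, a smooth compactly supported filter $K$, and $b>0$ such that the following holds with probability tending to one as $\eps\to0$. All the $g_N$ are metrics, and:
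\begin{enumerate}
\item along every $g_\infty$-minimizing geodesic $\gamma$ from $x_0$ to a point of $U$, no subsequence of $P_\gamma^{g_N}$ converges uniformly;
\item $\|\cT_{g_N}f-\cT_gf\|_{L^2(M,g)}\ge b$ for some finite $N=N(\eps)$.
\end{enumerate}
\end{theorem}

\begin{Remark}
The exponent can be guessed as follows. A sidestep of size $\ell$ over a length $L$ costs $\ell^2/L$ and can gain $\sigma\sqrt{\ell L}$ from the noise. The two balance at the Larkin length $L=\ell\sigma^{-2/3}$. Along a minimizer the noise therefore has mean of order $\sigma^{4/3}$. The connection contains one more derivative, so its mean can be of order $\sigma^{4/3}/\ell$. This is of order one when $\sigma=\ell^{3/4}$.
\end{Remark}

Section~\ref{sec:pre} sets up a local model and the probabilistic estimates. Section~\ref{sec:geo} controls integrals of the noise along minimizers. Sections~\ref{sec:pt} and~\ref{sec:conv} prove the two parts of Theorem~\ref{thm:main}, and Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}. The longer computations are in the appendices.

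\subsection{Proof strategy}

\begin{enumerate}
\item \textbf{Cancellation along coarse geodesics.} Geodesics of $g_{j-1}$ are independent of $h_j$. Lemma~\ref{lem:good} gives square-root cancellation along a finite family of them and transfers it to nearby curves. The transfer uses the averaged-field idea of Catellier and Gubinelli \cite{CG}.

\item \textbf{From coarse scales to fine scales.} Proposition~\ref{prop:growth} shows by induction that the energy of $g_j$ grows quadratically about its minimizers up to length $\ell_j^{1/2}$. This is far beyond the length allowed by the pointwise curvature bound.

\item \textbf{From fine scales back to coarse scales.} A second induction shows that a minimizer of $g_N$ almost minimizes every coarser energy. It therefore follows the coarse geodesics closely enough to inherit their cancellation (Theorem~\ref{thm:line}). Young integration then produces the transport.

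\item \textbf{Passage across the cut locus.} Proposition~\ref{prop:L2} compares the geodesics of two metrics in $L^2$ by one integration by parts.

\item \textbf{Sharpness.} We choose a noise whose rotation rate about a geodesic is proportional to the change in length. Minimizers then twist with a definite sign (Proposition~\ref{prop:twist}), and at $H=3/4$ all fine active scales contribute comparable amounts.
\end{enumerate}

\section{Preliminary Setup}\label{sec:pre}

Until Section~\ref{sec:sharp}, fix $3/4\le\beta<\alpha<H$.

\subsection{The local model}

A \emph{local model} consists of a smooth metric $g_0=I+e_0$ on $\R^n$ with $|\partial^me_0|\le\eta$ for $m\le4$, together with a noise $(h_j)$, all of $e_0,h_1,h_2,\dots$ being supported in the ball $B_6$. Here $\eta>0$ is small, depending only on $n,\alpha,\beta$. We write $e_j=\eps h_j$ for $j\ge1$ and $g_{-1}=I$, so that $g_j=g_{j-1}+e_j$.

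To obtain a local model from $M$, dilate a small normal coordinate ball to $B_7$ and rescale the metric by the corresponding constant. Then multiply $g-I$ and the $h_j$ by a cutoff $\chi$ that equals $1$ on $B_5$. Condition \eqref{eq:noise} survives with a new $A$, because it is stable under multiplication by bounded deterministic functions and, by H\"older's inequality, under finite sums. For metrics uniformly close to $I$, a minimizing geodesic of length at most $2$ starting in $B_2$ is still minimizing in the model. Finitely many balls $B_1$ cover $M$.

For a curve $w$, put
\[
E_j(w)=\int g_j(w)(\dot w,\dot w)\,dt,\qquad W_j=E_j-E_{j-1},\qquad \|w\|=\|\dot w\|_{L^2}.
\]
Minimizers of $E_j$ with fixed endpoints are the constant-speed minimizing geodesics. The seminorm $\|\cdot\|$ does not see translations.

The Christoffel symbols of a metric $G$, contracted with a vector $v$, form the matrix
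\[
\Gamma^G(v)=\tfrac12G^{-1}S(G)(v),\qquad S(G)(v)_{ab}=v^c(\partial_cG_{ab}+\partial_bG_{ac}-\partial_aG_{bc}).
\]
With $\Gamma_j=\Gamma^{g_j}$, we have
\begin{equation}\label{eq:Lambda}
\Gamma_j-\Gamma_{j-1}=g_j^{-1}g_{j-1}\Lambda_j,\qquad \Lambda_j=g_{j-1}^{-1}\big(\tfrac12S(e_j)-e_j\Gamma_{j-1}\big).
\end{equation}
Let $\cI_j$ be the set of components of the integrands
\[
F(x,v)=\ell_j^m\,\partial^me_j(x)(v,v)\quad(m=0,1,2),\qquad F(x,v)=\ell_j\Lambda_j(x)(v).
\]
All of them are linear in $e_j$. If $\Phi(t,z)=\int_0^tF(w+z,\dot w)\,ds$ and $u\in H^1$, then differentiating $\Phi(t,u(t))$ gives
\begin{equation}\label{eq:shift}
\int_0^tF(w+u,\dot w)\,ds=\Phi(t,u(t))-\int_0^t\partial_z\Phi(s,u(s))\,\dot u(s)\,ds .
\end{equation}

\subsection{Line integrals of the noise}

For $0<\delta\le\eta$, set
\[
\sigma_0=\eta,\qquad \sigma_j=\delta\ell_j^\alpha\ \ (j\ge1),\qquad L_j=\ell_j^{1/2},\qquad \kappa_j=\sigma_j\ell_j^{-3/4}.
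\]
Then $\sum\sigma_j\le2\eta$ and, because $\alpha>3/4$, also $\sum\kappa_j\le C\eta$. Except in probability bounds, constants $C$ in the local model depend only on $n,\alpha,\beta$.

For $k\ge1$, fix an $\ell_k^2$-net of $B_4$ with $O(\ell_k^{-2n})$ points. A \emph{pair of level $k$} consists of two net points $p,q$ with $L_k/4\le|p-q|\le3L_k$. Given such a pair, and provided $|g_j-I|\le2\eta$, let $c^j:[0,L_k]\to\R^n$ be an $E_j$-minimizer from $p$ to $q$, chosen measurably in $h_1,\dots,h_j$. Its subarcs minimize, so
\begin{equation}\label{eq:straight}
|t-s|/5\le|c^j(t)-c^j(s)|\le4|t-s|.
\end{equation}

\begin{lemma}\label{lem:sup}
For a noise of any exponent $H$, $m\le4$, and $s>0$,
\[
\mathbb P\big(\sup|\partial^mh_j|>s\ell_j^{H-m}\big)\le C\ell_j^{-n}e^{-s^2/C}.
\]
\end{lemma}

\begin{lemma}\label{lem:good}
With probability at least $1-Ce^{-\delta^2/(C\eps^2)}$, both of the following hold. First,
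\begin{equation}\label{eq:sup}
|\partial^me_j|\le\sigma_j\ell_j^{-m}\qquad(j\ge0,\ m\le4).
\end{equation}
Second, for every pair of level $k\ge1$, every $0\le j\le k$ and $F\in\cI_j$, and every $w:[0,L_k]\to\R^n$ with $|\dot w|\le4$,
\begin{equation}\label{eq:good}
\sup_{t\le L_k}\Big|\int_0^tF(w,\dot w)\,ds\Big|\le C\sigma_j\sqrt{\ell_jL_k}\,\Big(1+\frac{\sqrt{L_k}}{\ell_j}\|w-c^{j-1}\|\Big).
\end{equation}
\end{lemma}

Both lemmas follow from union bounds; the details are in Appendix~\ref{app:pre}. We call the event of Lemma~\ref{lem:good} the \emph{good event}.

\subsection{Young integration}

We use the following classical facts \cite{You,Lyo}. Here $[\,\cdot\,]_\nu$ is the H\"older seminorm on an interval of length at most one.

\begin{lemma}\label{lem:young}
Let $\nu>1/2$. For $X,V\in C^\nu$ the integral $\int V\,dX$ exists, and
\[
\Big|\int_s^t(V-V(s))\,dX\Big|\le C[V]_\nu[X]_\nu|t-s|^{2\nu}.
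\]
For a matrix path $X\in C^\nu$ with $X(0)=0$, the equation $P(t)=I-\int_0^tdX\,P$ has a unique solution in $C^\nu$, and $X\mapsto P$ is Lipschitz on bounded subsets of $C^\nu$. In particular, $|P(t)-I+X(t)|\le C[X]_\nu^2$ when $[X]_\nu\le1$.
\end{lemma}

For smooth $G$ and $X(t)=\int_0^t\Gamma^G(\dot\gamma)\,ds$, the solution is $P^G_\gamma$.

\section{Minimizing geodesics under noise of exponent above $3/4$}\label{sec:geo}

This section is deterministic: we work in a local model, on the good event.

\subsection{Quadratic growth of the energy}

\begin{proposition}\label{prop:growth}
For every pair of level $k$, every $-1\le j\le k$, and every $u\in H_0^1(0,L_k)$,
\[
E_j(c^j+u)\ge E_j(c^j)+\tfrac12\|u\|^2 .
\]
\end{proposition}

The proof shows that scale $i$ changes the second-order part of the energy by a relative amount $O(\kappa_i)$. It also shows that the minimizer never leaves the region where this estimate is valid. The details are in Appendix~\ref{app:geo}.

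\subsection{Cancellation along all minimizers}

Call a curve $w$ in $B_4$ \emph{admissible} if $|t-s|/2\le|w(t)-w(s)|\le2|t-s|$. Its \emph{excess} $\Exc_j(w)$ is $E_j(w)$ minus the least value of $E_j$ with the same endpoints and parameter interval. Concatenating minimizers shows that the excesses of nonoverlapping subarcs add up to at most $\Exc_j(w)$.

\begin{lemma}\label{lem:excess}
Let $j\ge1$, and let $w$ be admissible on an interval of length $T\le L_j$. For $F\in\cI_j$ and $z\in\R^n$,
\[
\Big|\int F(w+z,\dot w)\,dt\Big|\le C\sigma_j\sqrt{\ell_jT}\,\big(1+\ell_j^{-3/2}\Exc_{j-1}(w)\big).
\]
\end{lemma}

\begin{proof}
By the binary expansion of $T$, it suffices to treat $T=L_k$ with $k\ge j$. Add an affine function $a$, with $|a|\le\ell_k^2$ and $|\dot a|\le2\ell_k^2/L_k$, so that $w+a$ joins a pair of level $k$. Since $|\partial g_{j-1}|\le\ell_j^{-1}$, adding $\pm a$ changes the $g_{j-1}$-energy of any curve of speed at most $4$ by $O(\ell_j^{3/2})$. Apply this to $w$ and to $c^{j-1}$. Proposition~\ref{prop:growth} gives
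\[
\tfrac12\|w+a-c^{j-1}\|^2\le\Exc_{j-1}(w)+C\ell_j^{3/2}.
\]
Also $\|a\|^2\le C\ell_j^{3/2}$. Now apply \eqref{eq:good} to $w+z$, using $\sqrt{L_k}/\ell_j\le\ell_j^{-3/4}$.
\end{proof}

A \emph{short $g_N$-minimizer} is a unit-speed minimizing geodesic of $g_N$ of length at most one that starts in $B_1$.

\begin{theorem}\label{thm:line}
Let $\gamma$ be a short $g_N$-minimizer, $N\le\infty$. For every integer $1\le j\le N$, every $F\in\cI_j$, $z\in\R^n$, and $s<t$,
\[
\Big|\int_s^tF(\gamma+z,\dot\gamma)\Big|\le C\sigma_j\ell_j^{1-\beta}(t-s)^\beta .
\]
\end{theorem}

\begin{proof}
Let $J$ be a subinterval of length at most $L_j$, and let $j\le i\le N$. Cut $J$ into $L_j/L_i$ equal pieces and apply Lemma~\ref{lem:excess} at scale $i$ to each. For any admissible $w$ on $J$ we get
\begin{equation}\label{eq:Wi}
|W_i(w)|\le C\sigma_i\ell_i^{3/4}\big(L_j/L_i+\ell_i^{-3/2}\Exc_{i-1}(w)\big)\le C\kappa_i\big(\ell_j^{3/2}+\Exc_{i-1}(w)\big).
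\end{equation}
Now let $w$ be an $E_{i-1}$-minimizer with the endpoints of $\gamma|_J$. Both curves are admissible, and
\[
\Exc_{i-1}(\gamma|_J)\le\Exc_i(\gamma|_J)+|W_i(\gamma|_J)|+|W_i(w)|.
\]
By \eqref{eq:Wi}, the numbers $a_i=\ell_j^{3/2}+\Exc_i(\gamma|_J)$ satisfy $(1-C\kappa_i)a_{i-1}\le a_i$. We have $a_N=\ell_j^{3/2}$; when $N=\infty$ this holds as a limit, since $g_i\to g_\infty$ uniformly. As $\sum\kappa_i\le C\eta$, it follows that $\Exc_{j-1}(\gamma|_J)\le C\ell_j^{3/2}$.

Lemma~\ref{lem:excess} now bounds the integral by $C\sigma_j\sqrt{\ell_j(t-s)}$ when $t-s\le L_j$. Adding such pieces gives $C\sigma_j\ell_j^{1/4}(t-s)$ when $t-s\ge L_j$. For $t-s\le\ell_j$ we use the trivial bound $C\sigma_j(t-s)$. Since $3/4\le\beta<1$, these three bounds prove the claim.
\end{proof}

\section{Parallel transport along minimizing geodesics}\label{sec:pt}

We now turn Theorem~\ref{thm:line} into an estimate for the transport, first locally and then on $M$.

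\begin{theorem}\label{thm:local}
On the good event, every short $g_N$-minimizer $\gamma$ satisfies
\[
\|P_\gamma^{g_j}-P_\gamma^{g_{j-1}}\|_{C^\beta}\le C\delta\ell_j^{\alpha-\beta}\qquad(1\le j\le N).
\]
If $N=\infty$, then $\gamma\in C^{1,\beta}$, and the limit $P_\gamma^{g_\infty}(t)$ is a $g_\infty$-isometry taking $\dot\gamma(0)$ to $\dot\gamma(t)$.
\end{theorem}

\begin{proof}
Let $X_j(t)=\int_0^t\Gamma_j(\dot\gamma)$. By \eqref{eq:Lambda},
\[
|\Gamma_j-\Gamma_{j-1}-\Lambda_j|\le C\sigma_j^2/\ell_j\le C\sigma_j\ell_j^{-\beta}.
\]
Theorem~\ref{thm:line} therefore gives $[X_j-X_{j-1}]_\beta\le C\sigma_j\ell_j^{-\beta}$. This is summable, so Lemma~\ref{lem:young} proves the first claim. The limit is an isometry because $P^{g_j}_\gamma(t)$ is a $g_j$-isometry.

Let $N=\infty$, and put
\[
p_j=g_j(\gamma)\dot\gamma,\qquad Y_j(t)=\frac12\int_0^t\partial g_j(\gamma)(\dot\gamma,\dot\gamma).
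\]
By Theorem~\ref{thm:line}, $Y_j$ converges in $C^\beta$ to some $Y_\infty$. For smooth $u$ vanishing at the endpoints,
\[
\frac d{ds}\Big|_{s=0}E_j(\gamma+su)=2\int(p_j-Y_j)\cdot\dot u .
\]
Identity \eqref{eq:shift}, together with Theorem~\ref{thm:line} for $F=\ell_j\partial e_j(v,v)$, gives
\[
|W_j(\gamma+su)-W_j(\gamma)|\le C_u\sigma_j\ell_j^{-\beta}|s|\qquad(|s|\le1).
\]
By dominated convergence, the series for $E_\infty(\gamma+su)$ can be differentiated term by term at $s=0$. The derivative vanishes by minimality, so $p_\infty-Y_\infty$ is constant. Since $g_j\to g_\infty$ in $C^\beta$, we conclude that $\dot\gamma\in C^\beta$ and that $[p_j-Y_j]_\beta\to0$.

Finally, let $V_j(t)=P_\gamma^{g_j}(t)v$. The transport equation gives $p_j\cdot\dot V_j=-V_j\cdot\dot Y_j$. Hence
\[
g_j(\dot\gamma,V_j)\Big|_0^t=\int_0^tV_j\cdot d(p_j-Y_j),
\]
which tends to zero by Lemma~\ref{lem:young}. Thus $g_\infty(\dot\gamma(t),P^{g_\infty}_\gamma(t)v)$ is constant for every $v$, which proves the last claim.
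\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
We zoom in until the amplitude is small. Fix an integer $R$ and a finite cover of $M$ by compact subsets of charts. For each large $m$, choose in each of them an $(\ell_m/2R)$-net of $O(\ell_m^{-n})$ points $x_*$, and condition on $h_1,\dots,h_m$.

When $R^{-1}I\le g_m(x_*)\le RI$, pull back by $x\mapsto x_*+\ell_mg_m(x_*)^{-1/2}x$, multiply the metrics by $\ell_m^{-2}$, and cut off. The tail $(h_{m+j})_{j\ge1}$ becomes $\ell_m^H$ times a noise whose constant $A$ is independent of $m$ and $x_*$. If the rescaled $g_m$ obeys the bound $\eta$, we obtain a local model of amplitude $\eps\ell_m^H$. Take $\delta=\eta$. The probability that the good event fails in one of these models is at most
\[
C\ell_m^{-n}\exp\big(-\ell_m^{-2H}/C\big),
\]
where $C$ may depend on $\eps$ and $R$. Almost surely, this happens for only finitely many $m$.

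By Lemma~\ref{lem:sup}, almost surely $|\partial^rh_j|=O(\ell_j^{\alpha-r})$ for $r\le4$. The rescaled $g_m$ is then $I+O(\ell_m^\alpha)$ in $C^4$, uniformly in $x_*$. So if $g_\infty$ is positive definite, then for some $R$ and $m$ every $x_*$ gives a local model on which the good event holds. Cut a minimizing geodesic into short pieces and apply Theorem~\ref{thm:local} to each.
\end{proof}

\begin{Remark}
The limit does not depend on how $g_\infty$ is split into scales. Since $\beta>1/2$, the $\Gamma_j$ converge as distributions to $\frac12g_\infty^{-1}S(g_\infty)$. Theorem~\ref{thm:line} is uniform in $z$, so $X^z=\lim_j\int_0^\cdot\Gamma_j(\gamma+z)(\dot\gamma)$ depends continuously on $z$ in $C^\beta$. The integrals along $\gamma$ of the mollified distribution are averages of the $X^z$, and so converge to $X^0$. Thus $g_\infty$ and $\gamma$ determine $P_\gamma^{g_\infty}$.
\end{Remark}

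\begin{Remark}
For a smooth embedded curve fixed in advance, the union bound of Appendix~\ref{app:pre} applies directly to its subarcs. It gives $[X_j-X_{j-1}]_\beta\le C\sigma_j\ell_j^{-\beta}$ whenever $1/2<\beta<\alpha<H$. The failure in Theorem~\ref{thm:sharp} is therefore due to the dependence of the geodesic on the noise.
\end{Remark}

\section{Stability of the parallel transport convolution}\label{sec:conv}

So far both transports have been taken along the same curve. The convolution uses the geodesics of two different metrics, and near the cut locus these can be far apart.

\begin{proposition}\label{prop:L2}
Let $G$ be a continuous metric with $|G-g|_g\le\delta\le1/2$. Suppose that every $G$-minimizing geodesic $\gamma$ is $C^1$ and carries linear maps $P^G_\gamma(t)$ with $\dot\gamma(t)=P_\gamma^G(t)\dot\gamma(0)$ and $|P^G_\gamma(t)-P^g_\gamma(t)|\le\delta$. Then, for every $p\in M$,
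\[
\int_M\big(|\log_p^Gx-\log_p^gx|^2+|P^G_{p,x}-P^g_{p,x}|^2\big)\,d\vol_g(x)\le C(M,g)\,\delta .
\]
\end{proposition}

\begin{proof}
Let $\varphi=\frac12d_G(p,\cdot)^2$ and $\psi=\frac12d_g(p,\cdot)^2$, so $|\varphi-\psi|\le C\delta$. Take $x\ne p$ where both are differentiable. Let $\gamma$ and $\bar\gamma$ be minimizers from $p$ to $x$ for $G$ and $g$, parametrized on $[0,1]$. The differential of $d_G(p,\cdot)$ has $G$-norm at most one, and it attains this bound on $\dot\gamma(1)$. Hence $d\varphi=G(\dot\gamma(1),\cdot)$. With gradients and norms taken for $g$,
\[
\nabla\varphi=\dot\gamma(1)+O(\delta),\qquad|\nabla\varphi|^2=2\varphi+O(\delta),\qquad\nabla\psi=\dot{\bar\gamma}(1),\qquad|\nabla\psi|^2=2\psi .
\]
By Laplacian comparison, $\Delta\psi\le C$ as a distribution. It has integral zero, so it is a measure of total variation at most $C$. Therefore
\begin{equation}\label{eq:grad}
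\int|\nabla\varphi-\nabla\psi|^2=\int\big(|\nabla\varphi|^2-|\nabla\psi|^2\big)+2\int(\varphi-\psi)\,\Delta\psi\le C\delta .
\end{equation}

Let $Q(t)$ and $\bar Q(t)$ be $g$-parallel orthonormal frames along $\gamma$ and $\bar\gamma$ with $Q(1)=\bar Q(1)$. Let $\xi(t)$ and $\bar\xi$ be the components of the velocities in these frames. The hypothesis gives $\xi(t)=\xi(0)+O(\delta)$, so
\[
|\xi(t)-\bar\xi|\le\omega:=C\delta+|\nabla\varphi-\nabla\psi|(x).
\]
On the compact orthonormal frame bundle we have $\dot Q=\sum\xi^aZ_a(Q)$, where the $Z_a$ are the standard horizontal fields, and likewise for $\bar Q$. Gr\"onwall's inequality, run backwards from $t=1$, gives $|Q(0)-\bar Q(0)|\le C\omega$. Now $\log_p^Gx=Q(0)\xi(0)$ and $P^G_{p,x}=Q(1)Q(0)^{-1}+O(\delta)$, and the same formulas hold for $g$. The integrand is thus at most $C\omega^2$, and \eqref{eq:grad} finishes the proof.
\end{proof}

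\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Intersect the good events of finitely many local models that cover $M$. Then $|g_N-g|\le C\delta$, and each $g_N$-minimizer consists of boundedly many short ones. Summing Theorem~\ref{thm:local} over $j$ gives \eqref{eq:transport}.

Proposition~\ref{prop:L2} therefore applies to $G=g_N$, with $C\delta$ in place of $\delta$. The integral kernels of $\cT_G$ and $\cT_g$ with respect to $\vol_g$ differ at $(x,y)$ by at most
\[
C\|K\|_{\rm Lip}\big(\delta+|P^G_{x_0,x}-P^g_{x_0,x}|+|\log_x^Gy-\log_x^gy|\big).
\]
Square and integrate, using the proposition with $p=x_0$ and with $p=x$. This gives \eqref{eq:HS}.
\end{proof}

\begin{Remark}
Estimate \eqref{eq:HS} passes to networks by a telescoping sum. Consider $D$ convolution layers with $\|K\|_{\rm Lip}\le1$ and operator norms at most $B$ for both metrics, separated by $1$-Lipschitz activations fixing zero. On the same event, the two outputs differ by at most $CDB^{D-1}\sqrt\delta\,\|f\|_{L^2}$.
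\end{Remark}

\section{Instability at the exponent $3/4$}\label{sec:sharp}

Let $n\ge3$. We work in a local model centered at $x_0$, with $\eta$ to be chosen. Write $\mathbf e_a$ for the coordinate vectors. The first lemma keeps minimizers close to a fixed direction; it is a simple form of the regularity estimate in \cite{LY}.

\begin{lemma}\label{lem:chord}
Suppose $\|G-I\|_{C^{1/2}}\le4\eta$. Let $\gamma:[0,T]\to\R^n$ be $G$-minimizing, with $T\le1$ and $|\dot\gamma|\le3$. Then, almost everywhere,
\[
\big|\dot\gamma-(\gamma(T)-\gamma(0))/T\big|\le C\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Let $v_J$ be the mean velocity on a subinterval $J$. Freeze $G$ at a point of $\gamma(J)$ and compare $\gamma|_J$ with its chord. This gives $\int_J|\dot\gamma-v_J|^2\le C\eta|J|^{3/2}$. So $|v_{J'}-v_J|\le C\sqrt\eta\,|J|^{1/4}$ for each half $J'$ of $J$. Sum over dyadic generations.
\end{proof}

\subsection{A noise that twists its geodesics}

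Let $R\ge0$ be a smooth, even, positive definite function supported in $[-1,1]$, with $R(0)=1$. Let $\phi$ be the centered stationary Gaussian field with covariance $\prod_aR(x^a)$, and let $V=\partial_1\phi$. For $\ell=\ell_j$ and $\sigma>0$, define a symmetric tensor $e$ by
\begin{equation}\label{eq:chiral}
e(x)(v,v)=\sigma\chi(x)\big(V(x/\ell)\,v^3v^3+2\phi(x/\ell)\,v^2v^3\big).
\end{equation}
On $B_5$ it satisfies
\begin{equation}\label{eq:identity}
\ell\,S(e)(\mathbf e_3)_{21}=\ell\,\partial_1e_{23}=e(\mathbf e_3,\mathbf e_3).
\end{equation}
For a curve moving in the direction $\mathbf e_3$, the left side measures the rotation of the frame and the right side measures the change in energy.

\begin{proposition}\label{prop:twist}
There are $\tau,b,C>0$, depending only on $n$ and $R$, such that the following holds for all sufficiently small $\eta$ and $\ell$. Let $\ell^{5/4}\le\sigma\le\ell^{3/4}$, $\lambda=\ell^{1/100}$, and $\Theta=\log(1/\ell)$. Let $G$ be a deterministic smooth metric with
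\[
\|G-I\|_{C^{1/2}}\le4\eta,\qquad|\partial^mG|\le2\eta\lambda^{-m}\quad(m=1,2).
\]
Consider all curves $\gamma:[0,1]\to B_2$ with $|\dot\gamma-\mathbf e_3|\le\tau/2$ that minimize the energy of some continuous metric within uniform distance $\ell^{10}$ of $G+e$. With probability at least $1-\ell$, for every such curve the path $Y(t)=\int_0^t(\Gamma^{G+e}-\Gamma^G)(\dot\gamma)$ satisfies
\begin{align}
|Y(t)-Y(s)|&\le C\sigma^{4/3}\ell^{-1}|t-s|+C\sigma\Theta\,(|t-s|/\ell)^{2/3},\label{eq:upper}\\
Y(t)_{21}&\le-b\,\sigma^{4/3}\ell^{-1}t\qquad\text{for }t\ge\lambda .\label{eq:lower}
\end{align}
\end{proposition}

The proof constructs a competitor which forces the mean of $e(\dot\gamma,\dot\gamma)$ below a negative multiple of $\sigma^{4/3}$. Chaining shows that the error in applying \eqref{eq:identity} along $\gamma$ has mean $O(\tau\sigma^{4/3})$. The details are in Appendix~\ref{app:sharp}.

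\subsection{Accumulation over scales}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\lambda_i=4^{-100^i}$, so that $\lambda_i^{1/100}=\lambda_{i-1}$. For $j=100^i$ with $i\ge1$, let $h_j$ be an independent copy of \eqref{eq:chiral} with $\ell=\lambda_i$ and $\sigma=\lambda_i^{3/4}$. Let all other $h_j$ vanish. Transferred to $M$, this is a Gaussian noise of exponent $3/4$. Write $G_i=g_{100^i}$. Below, $o(1)$ refers to $\eps\to0$.

By Lemma~\ref{lem:sup}, with probability $1-o(1)$,
\begin{equation}\label{eq:lac}
|\partial^m(G_i-G_{i-1})|\le\eps\lambda_i^{3/4-m}\log\frac1{\eps\lambda_i}\qquad(i\ge1,\ m\le2).
\end{equation}
For small $\eps$, it follows that $\|g_N-I\|_{C^{1/2}}\le4\eta$ for all $N$. Moreover, $G=G_{i-1}$ satisfies the hypotheses of Proposition~\ref{prop:twist} with $\ell=\lambda_i$, and $|g_N-G_i|\le\lambda_i^{10}$ for $N\ge100^i$.

Let $i_0$ be the last index with $\lambda_i\ge\eps^3$. By \eqref{eq:lac},
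\[
|\Gamma^{G_{i_0}}|\le C\eta+C\eps^{1/4}\log(1/\eps).
\]
For $i>i_0$, the amplitude $\sigma=\eps\lambda_i^{3/4}$ lies in the range of the proposition, and $\sigma^{4/3}/\lambda_i=\eps^{4/3}$. Apply the proposition conditionally on the coarser scales. Its conclusion holds for all $i>i_0$ outside a further event of probability at most $2\eps^3$.

Let $U$ be the ball of radius $\tau/4$ about $\mathbf e_3$. Fix a small $a>0$, and consider an integer $m$ and a time $t\le1$ with
\[
a\le m\eps^{4/3}t\le2a .
\]
Put $G=G_{i_0+m}$. Let $\gamma:[0,1]\to\R^n$ join $0$ to a point of $U$ and minimize for $G$ or for $g_\infty$. For small $\eta$, Lemma~\ref{lem:chord} gives $|\dot\gamma-\mathbf e_3|\le\tau/2$. Define
\[
X(s)=\int_0^{st}\Gamma^G(\dot\gamma),\qquad 0\le s\le1 .
\]
We sum \eqref{eq:upper} and \eqref{eq:lower} over $i_0<i\le i_0+m$. The last terms of \eqref{eq:upper} contribute at most $C\eps\sum\lambda_i^{1/12}\log(1/\lambda_i)=o(1)$. Since $t\ge1/m$ for small $\eps$, all but $O(\log m)$ indices satisfy $\lambda_{i-1}\le t$, as \eqref{eq:lower} requires. The other indices contribute $O(am^{-1}\log m)=o(1)$ by \eqref{eq:upper}. Hence, uniformly in $m$ and $t$,
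\[
[X]_{2/3}\le C(a+\eta)+o(1),\qquad X(1)_{21}\le-ba+C\eta+o(1).
\]
Choose first $a$ small, and then $\eta$ with $\sqrt\eta$ much smaller than $a$. For small $\eps$, Lemma~\ref{lem:young} gives
\begin{equation}\label{eq:rot}
P^G_\gamma(t)_{21}\ge ba/2 .
\end{equation}

For (1), fix $\eps$ and a $g_\infty$-minimizer, and let $m\to\infty$ with $t=a\eps^{-4/3}/m\to0$. Since $P_\gamma^G(0)=I$, estimate \eqref{eq:rot} shows that no subsequence of the transports is equicontinuous.

For (2), take $t=1$ and $m=\lceil a\eps^{-4/3}\rceil$. Then $(P^G_{x_0,x})_{21}\ge ba/2$ for all $x\in U$. Let $\rho\ge0$ be a nonzero smooth radial function supported in $B_{1/2}$, and put $K(v)=v^1\rho(v)$ and $f(y)=\chi(y)y^2$, where superscripts denote coordinates. For $x\in U$ and $y$ in the support of the kernel, Lemma~\ref{lem:chord} gives $\log_x^Gy=y-x+O(\sqrt\eta)$. Also, $P^G_{x_0,x}$ is orthogonal up to $O(\eta)$. Therefore
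\[
\cT_Gf(x)=b_\rho\,(P^G_{x_0,x})_{21}+O(\sqrt\eta),\qquad b_\rho=\int|z^2|^2\rho(z)\,dz>0 .
\]
The same formula gives $\cT_{g_0}f(x)=O(\sqrt\eta)$. The two outputs differ by at least $b_\rho ba/4$ on $U$. Undoing the fixed rescaling of the chart completes the proof.
\end{proof}

\section{Conclusion}

Parallel transport convolution is stable under random perturbations that are far from small in $C^1$. For noise of exponent above $3/4$, the transport exists along every minimizing geodesic, the geodesics are autoparallel, and the convolution obeys a quantitative bound that is uniform in the finest scale of the noise. At $3/4$, in dimension at least three, minimizers can accumulate a twist that destroys both existence and stability.

The threshold is sharp for the class of Definition~\ref{def:noise}; we do not claim that it is sharp for each member of the class. The counterexample rotates the normal plane of a geodesic in a preferred sense, which is impossible on a surface. In higher dimensions, it remains open whether noise with a reflection-invariant law is stable in the range $1/2<H\le3/4$.

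\appendix

\section{Proofs for Section~\ref{sec:pre}}\label{app:pre}

\subsection{Proof of Lemma~\ref{lem:sup}}
Let $f$ be a component of $\ell_j^{m-H}\partial^mh_j$. Applied to point masses, \eqref{eq:noise} shows that $f(x)$ and $\ell_j\partial f(x)$ have $L^p(\mathbb P)$ norms at most $C\sqrt p$. On a cube of side $\ell_j$, Morrey's inequality bounds $\sup|f|$ by $C$ times the $L^p$ average of $|f|+\ell_j|\partial f|$, with $C$ independent of $p\ge n+1$. The supremum over the cube thus has $L^p(\mathbb P)$ norm at most $C\sqrt p$, and hence a Gaussian tail. Sum over $O(\ell_j^{-n})$ cubes. \qed

\subsection{Proof of Lemma~\ref{lem:good}}
We may assume $\delta\ge\eps$. Put
\[
\pi_j=C\ell_j^{-C}\exp\big(-\delta^2\ell_j^{2(\alpha-H)}/(C\eps^2)\big),\qquad\text{so that}\qquad\sum_{j\ge1}\pi_j\le C'e^{-\delta^2/(C'\eps^2)} .
\]
By Lemma~\ref{lem:sup}, \eqref{eq:sup} fails at index $j$ with probability at most $\pi_j$. When \eqref{eq:sup} holds, every $F\in\cI_j$ satisfies
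\begin{equation}\label{eq:Fbound}
|F|+|\partial_vF|+\ell_j|\partial_xF|+\ell_j^2|\partial_x^2F|\le C\sigma_j\qquad(|v|\le4).
\end{equation}

Write $c=c^{j-1}$ and $\Phi(t,z)=\int_0^tF(c+z,\dot c)$. We claim that, with the required probability,
\begin{equation}\label{eq:Phi}
|\Phi|+\ell_j|\partial_z\Phi|\le C\sigma_j\sqrt{\ell_jL_k}\qquad\text{on }[0,L_k]\times\R^n .
\end{equation}
If $k\ge2j$, then $L_k\le\ell_j$ and this follows from \eqref{eq:Fbound}.

Let $j\le k<2j$. Condition on $h_1,\dots,h_{j-1}$, and suppose \eqref{eq:sup} holds for the indices below $j$. Then $\Phi(t,z)$ and $\ell_j\partial_z\Phi(t,z)$ are sums of boundedly many terms
\[
\eps\ell_j^H\int_0^ta(s)f(c(s)+z)\,ds,
\]
with $f$ as in Definition~\ref{def:noise} and $a$ bounded and deterministic. By \eqref{eq:straight}, the double integral in \eqref{eq:noise} is $O(\ell_jL_k)$. So these sums are sub-Gaussian with variance parameter $C\eps^2\ell_j^{2H}\ell_jL_k$.

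Take a union bound over $k$, the pairs, $F$, $t\in\ell_j\mathbb Z$, and $z\in\ell_j^2\mathbb Z^n$. Only bounded $z$ matter, so there are $O(\ell_j^{-C})$ choices. Outside an event of probability $\pi_j$, all the values are at most $\sigma_j\sqrt{\ell_jL_k}$. By \eqref{eq:Fbound}, rounding $(t,z)$ to the grid costs at most $C\sigma_j\ell_j$. This proves \eqref{eq:Phi}.

Now let $u=w-c$ and $D=\sqrt{L_k}\|u\|/\ell_j$, so that $\int|\dot u|\le\min(\ell_jD,8L_k)$. By \eqref{eq:shift} and \eqref{eq:Phi},
\[
\Big|\int_0^tF(w,\dot c)\Big|\le C\sigma_j\sqrt{\ell_jL_k}\,(1+D).
\]
Replacing $\dot c$ by $\dot w$ costs at most $C\sigma_j\int|\dot u|\le C\sigma_j\sqrt{\ell_jL_kD}$. This gives \eqref{eq:good}. \qed

\section{Proofs for Section~\ref{sec:geo}}\label{app:geo}

\subsection{Proof of Proposition~\ref{prop:growth}}
Write $L=L_k$ and $r_i=\ell_i/\sqrt L$. Let $0\le i\le k$, so that $L\le\ell_i^{1/2}$. We first show that if $|\dot w|\le4$ and $\|w-c^{i-1}\|\le r_i$, then every $u\in H_0^1$ satisfies
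\begin{equation}\label{eq:taylor}
|DW_i(w)u|\le C\kappa_ir_i\|u\|,\qquad|W_i(w+u)-W_i(w)-DW_i(w)u|\le C\kappa_i\|u\|^2 .
\end{equation}

Let $\Phi(t,z)=\int_0^te_i(w+z)(\dot w,\dot w)$. Applying \eqref{eq:good} to $w+z$ gives $|\partial_z^m\Phi|\le C\sigma_i\ell_i^{-m}\sqrt{\ell_iL}$ for $m\le2$ and all $z$. By \eqref{eq:shift},
\[
W_i(w+u)-W_i(w)=-\int\partial_z\Phi(t,u)\dot u+2\int e_i(w+u)(\dot w,\dot u)+\int e_i(w+u)(\dot u,\dot u).
\]
The linear part is
\[
DW_i(w)u=-\int\partial_z\Phi(t,0)\dot u+2\int e_i(w)(\dot w,\dot u).
\]
We have $\sup|u|\le\int|\dot u|\le\sqrt L\|u\|$. So the linear part is at most
\[
C\sigma_i\big(\ell_i^{-1/2}L+\sqrt L\big)\|u\|\le C\sigma_i\ell_i^{1/4}L^{-1/2}\|u\|=C\kappa_ir_i\|u\|,
\]
and the remainder is at most
\[
C\sigma_i\big((L/\ell_i)^{3/2}+L/\ell_i+1\big)\|u\|^2\le C\kappa_i\|u\|^2 .
\]
This proves \eqref{eq:taylor}.

We prove the proposition by induction on $j$, together with the bound $\|c^j-c^{j-1}\|\le r_j/2$ for $j\ge0$. For $j=-1$, the curve $c^{-1}$ is a segment and the claim is clear. For the inductive step, let $v=c^j-c^{j-1}$. The inductive hypothesis and \eqref{eq:taylor} at $w=c^{j-1}$ give
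\[
0\ge E_j(c^j)-E_j(c^{j-1})\ge\big(\tfrac12-C\kappa_j\big)\|v\|^2-C\kappa_jr_j\|v\| .
\]
Hence $\|v\|\le r_j/2$ for small $\eta$. It follows that, for every $0\le i\le j$,
\[
\|c^j-c^{i-1}\|\le\tfrac12\sum_{m\ge i}r_m\le r_i .
\]
So \eqref{eq:taylor} applies at $w=c^j$ for all these $i$. The linear terms of $E_j=E_{-1}+\sum_{i\le j}W_i$ add up to zero, because $c^j$ is a minimizer. Therefore
\[
E_j(c^j+u)-E_j(c^j)\ge\Big(1-C\sum_i\kappa_i\Big)\|u\|^2\ge\tfrac12\|u\|^2 .
\]
This completes the induction. \qed

\section{Proofs for Section~\ref{sec:sharp}}\label{app:sharp}

We use two standard results. First, the unit ball of $H_0^1(0,1)$ can be covered by $e^{C/\zeta}$ balls of radius $\zeta$ in the supremum norm \cite{BS}. Second, let $\xi$ be a separable centered Gaussian process with variances at most $v^2$, and let $\mathcal N(\zeta)$ be its covering numbers in $L^2(\mathbb P)$. Dudley's bound and the Borell--TIS inequality \cite[Theorems 1.3.3 and 2.1.1]{AT} give
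\begin{equation}\label{eq:dudley}
\mathbb P\Big(\sup|\xi|>C\int_0^v\sqrt{\log\mathcal N(\zeta)}\,d\zeta+sv\Big)\le2e^{-s^2/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:twist}}
The constants $C,b_1,b_2,b_3$ below do not depend on the small number $\tau$, which is fixed in Step~4. We take $\eta$ and $\ell$ small in terms of $\tau$. By Lemma~\ref{lem:sup}, we may assume $|\partial^me|\le\sigma\Theta\ell^{-m}$ for $m\le2$. This and every other exceptional event below has probability smaller than any power of $\ell$, and there are $O(\ell^{-C})$ of them.

\emph{Step 1: reference curves.} Let $T\le\lambda$ be a positive integer multiple of $\ell$. Let $p,q$ belong to a fixed $\ell^5$-net of $B_2$ and satisfy $|(q-p)/T-\mathbf e_3|\le\tau$. Let $c:[0,T]\to\R^n$ minimize the $G$-energy $E$ from $p$ to $q$. Lemma~\ref{lem:chord} gives $|\dot c-\mathbf e_3|\le2\tau$. Since $T|\partial G|+T^2|\partial^2G|\le4\eta$, Taylor's formula gives
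\begin{equation}\label{eq:two}
\tfrac12\|u\|^2\le E(c+u)-E(c)\le2\|u\|^2\qquad(u\in H_0^1).
\end{equation}
Put $W(w)=\int e(w)(\dot w,\dot w)$ and $\omega=\Theta\sqrt{\ell/T}$.

An arc of $\gamma$ of duration $T$ becomes, after an affine correction of size $\ell^5$, a curve $w=c+u$ with $u\in H_0^1$ and $|\dot u|\le1/2$, for one of these $c$. The curve $w$ minimizes $E+W$ up to $O(\ell^4)$ among competitors of speed at most $2$. The correction changes each integral in Step~2 by $O(\ell^4)$. Such errors are negligible, since $\sigma T\omega\ge\ell^{9/4}$.

\emph{Step 2: the upper bound.} Let $\Lambda=G^{-1}(\frac12S(e)-e\Gamma^G)$, and let $F$ be a component of one of
\[
e(v,v),\qquad\ell\Lambda(v),\qquad\tau^{-1}\big(2\ell\Lambda(v)_{21}-e(v,v)\big).
\]
For $x\in B_5$ and $|v-\mathbf e_3|\le2\tau$, each $F$ is a linear combination of the fields $(\partial^m\phi)(x/\ell)$, $m\le2$. Its coefficients $a(x,v)$ are deterministic and satisfy $|a|+\ell|\partial_xa|\le C\sigma$. For the third integrand, this uses \eqref{eq:identity} and $\eta\le\tau$.

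Consider the Gaussian process $\xi(u)=\int F(c+u,\dot c)$ on the convex set of $u\in H_0^1$ with $|\dot u|\le1/2$. Along each $c+u$, the third coordinate increases at rate at least $1/4$. Since the covariance has range $\ell$ in that coordinate,
\[
\mathbb E\,\xi(u)^2\le C\sigma^2\ell T,\qquad\mathbb E\,(\xi(u)-\xi(u'))^2\le C\sigma^2\ell T\,\big(\|u-u'\|_\infty/\ell\big)^2 .
\]
The second bound follows by differentiating along the segment from $u$ to $u'$. The set $\|u\|\le\theta\sqrt T$ is covered by $\exp(C\theta T/(\zeta\ell))$ balls of radius $\zeta\ell$ in the supremum norm. Apply \eqref{eq:dudley} with $s=\Theta$ for each dyadic $\theta\in[\ell,1]$. We obtain, for all $u$ at once,
\begin{equation}\label{eq:chain}
|\xi(u)|\le C\sigma T(\omega+\theta^{1/2}),\qquad\text{where now }\theta=\|u\|/\sqrt T .
\end{equation}

Return to $w=c+u$. Comparison with $c$ and \eqref{eq:two} give
\[
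\tfrac12\theta^2T\le W(c)-W(w)+O(\ell^4).
\]
The supremum bound on $e$ first yields $\theta^2\le C\sigma\Theta$. Replacing $\dot c$ by $\dot w$ in $\xi(u)$ therefore costs at most $C\tau^{-1}\sigma\Theta\theta T\le\sigma T\theta^{1/2}$. So \eqref{eq:chain} also bounds $\int F(w,\dot w)$, and the comparison improves to $\theta^2\le C\sigma(\omega+\theta^{1/2})$. Thus $\theta^{1/2}\le\max(\omega,C\sigma^{1/3})$, and
\begin{equation}\label{eq:43}
\Big|\int F(w,\dot w)\Big|\le C\sigma T(\sigma^{1/3}+\omega).
\end{equation}

\emph{Step 3: the gain in energy.} Let $T\ge\lambda/4$. Then $\omega=o(\sigma^{1/3})$ as $\ell\to0$, because $\sigma^{1/3}\ge\ell^{5/12}$. Take large constants $B$ and $B'$, and put $L=B'\ell\sigma^{-2/3}$, so that $\ell\ll L\le B'\ell^{1/6}$. Choose at least $T/(3L)$ intervals $J_i\subset[0,T]$ of length $L$, at mutual distance at least $L$. Let $u_i$ be the tent function on $J_i$ with peak $B\ell\,\mathbf e_1$, and put
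\[
D_i=\int_{J_i}\big(e(c+u_i)-e(c)\big)(\dot c,\dot c).
\]
The $D_i$ are centered Gaussians. They are independent, because the arcs are more than $\ell$ apart in the third coordinate.

We bound their variances from below. The covariance of $V$ is $-R''(x^1)\prod_{a\ge2}R(x^a)$, and $R''(0)<0$. At $x=(c(t)-c(s))/\ell$ it vanishes unless $|t-s|\le2\ell$, in which case $|x^1|\le4\tau$. For small $\tau$ it is therefore nonnegative along $c$, and it is bounded below when $|t-s|/\ell$ is small. Hence $\int_{J_i}V(c/\ell)$ has variance at least $b_1\ell L$.

The covariance of this integral with $\int_{J_i}V((c+u_i)/\ell)$ involves only times at which $|u_i|\le2\ell$. It is therefore at most $C\ell L/B$. Replacing $\sigma V$ by $e(\dot c,\dot c)$ changes standard deviations by $O(\tau\sigma\sqrt{\ell L})$. For $B$ large and $\tau$ small, each $D_i$ thus has standard deviation at least $b_2\sigma\sqrt{\ell L}$.

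A standard Gaussian is below $-1$ with probability greater than $0.15$. By Hoeffding's inequality, outside an event of probability $\exp(-\ell^{-1/7})$, at least a tenth of the indices satisfy $D_i\le-b_2\sigma\sqrt{\ell L}$. Add the corresponding tents to $c$. By \eqref{eq:two}, the change in $E+W$ per tent is at most
\[
-b_2\sigma\sqrt{\ell L}+\frac{8B^2\ell^2}L+C\sigma\Theta B\ell=\Big(-b_2\sqrt{B'}+\frac{8B^2}{B'}+o(1)\Big)\ell\sigma^{2/3}\le-\ell\sigma^{2/3},
\]
once $B'$ is large. Also $|W(c)|\le C\sigma T\omega=o(\sigma^{4/3}T)$ by \eqref{eq:chain}. Since $w$ almost minimizes $E+W$, while $E(w)\ge E(c)$, we conclude that
\begin{equation}\label{eq:gain}
W(w)\le-b_3\sigma^{4/3}T .
\end{equation}

\emph{Step 4: the twist.} Combine \eqref{eq:gain} with \eqref{eq:43} for the third integrand. For $\lambda/4\le T\le\lambda$ this gives
\[
2\ell\int\Lambda(\dot w)_{21}\le(-b_3+C\tau)\sigma^{4/3}T .
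\]
Fix $\tau$ with $C\tau\le b_3/2$. As in \eqref{eq:Lambda},
\[
|\Gamma^{G+e}-\Gamma^G-\Lambda|\le C\sigma^2\Theta^2/\ell=o(\sigma^{4/3}/\ell).
\]

An interval of length at least $\lambda$ splits into pieces whose lengths are multiples of $\ell$ in $[\lambda/4,\lambda]$, and a remainder shorter than $\ell$. The remainder contributes $O(\sigma\Theta)=o(\sigma^{4/3}\lambda/\ell)$. Summing over the pieces proves \eqref{eq:lower}, and \eqref{eq:43} proves \eqref{eq:upper} for such intervals. If $\ell\le|t-s|\le\lambda$, one piece and a remainder give
\[
|Y(t)-Y(s)|\le C\sigma^{4/3}\ell^{-1}|t-s|+C\sigma\Theta\,(|t-s|/\ell)^{1/2}.
\]
If $|t-s|\le\ell$, the supremum bound gives $C\sigma\Theta|t-s|/\ell$. Both estimates imply \eqref{eq:upper}. \qed

\end{document}
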